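\documentclass[12pt, leqno]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[colorlinks=true, linkcolor=blue, citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\newcommand{\E}{\operatorname{E}}
\newcommand{\cF}{\mathcal F}
\newcommand{\cP}{\mathcal P}
\newcommand{\cX}{\mathcal X}
\newcommand{\cN}{\mathcal N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ii}{\mathrm i}
\newcommand{\one}{\mathbf 1}
\newcommand{\eg}{\varepsilon}
\newcommand{\og}{\omega}
\newcommand{\convd}{\xrightarrow{d}}

\begin{document}

\title{An invariance principle under Hannan's condition with applications
to long-run variance estimation and change point analysis}
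\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Central limit theorems for spectral estimates of nonlinear time series
usually force the volatility to have short memory. We work instead under
Hannan's condition in $L^4$, which restricts only conditional means, for
causal functions of a stationary sequence with trivial tail. The usual
central limit theorem for the smoothed periodogram can then fail. We show
that, for a positive long-run variance, it holds at every bandwidth
$m\to\infty$, $m=o(n)$, once the expectation is replaced by a quadratic
variation. This follows from an invariance principle: under Hannan's
condition in $L^{2q}$, off-diagonal polynomials of degree at most $q$ with
diffuse coefficients behave like Gaussian Wick polynomials.

Under an additional decay rate for the martingale projections and the
matching bound on $m$, we find a necessary and sufficient condition for the
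usual centering. Under the same conditions, however persistent the
volatility, the local Whittle estimator for a fractionally integrated series
has its standard limit for every Hurst exponent in $(0,1)$. A test of one
sufficiently large change in mean against such long memory alternatives then
has correct asymptotic size and is consistent. Counterexamples at every
bandwidth show that $L^4$ cannot be replaced by $L^p$ with $p<4$, and that
the decay rate cannot be replaced by smoothness of the spectral density.
\end{abstract}

\section{Introduction}\label{s:int}

Asymptotic theory for spectral estimates is now commonly developed for time
series of the form
\begin{equation}\label{e:X}
X_t=g(\eg_t,\eg_{t-1},\ldots),\qquad t\in\Z,
\end{equation}
with independent and identically distributed (iid) $\eg_t$. Dependence is
measured by the effect of resampling some of the $\eg_t$, as in the physical
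dependence of Wu \cite{wu05} and the approximability of H\"ormann and
Kokoszka \cite{hk10}. Under conditions of this type, lag window estimators
are asymptotically normal \cite{lw10,sw07a,ws07}. Characiejus, Kokoszka and
Meng \cite{ckm} considered the average of the first $m$ periodogram
ordinates,
\[
Q_n=\frac1m\sum_{j=1}^mI_n(\og_j),
\]
which estimates the spectral density $f$ at zero and hence the long-run
variance. They proved that
\begin{equation}\label{e:usual}
\frac{\sqrt m}{f(0)}\,\bigl(Q_n-f(0)\bigr)\convd\cN(0,1)
\end{equation}
for $m\to\infty$, $m=o(n^{4/5})$. They used this to extend to nonlinear
series the local Whittle test of Baek and Pipiras \cite{bp12}, which
separates a change in mean from long-range dependence.

Conditions based on resampling pass from $X_t$ to $|X_t|$, so they impose
short memory on the volatility as well. The data example in \cite{ckm} shows
why this matters. The test accepts short memory for S\&P~500 returns and
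rejects it for their absolute values. If the second finding is correct, then
the returns violate the assumption that supports the first one.

The condition of Hannan \cite{hannan73} does not have this defect. It asks
that
\begin{equation}\label{e:hannan}
\Lambda_p=\sum_{k=0}^\infty
\bigl\|\E(X_k\mid\cF_0)-\E(X_k\mid\cF_{-1})\bigr\|_p<\infty,
\end{equation}
where $\cF_t=\sigma(\eg_s:s\le t)$, and it holds for every stationary
martingale difference sequence in $L^p$. Shao and Wu \cite{sw07a} showed
that $\Lambda_2<\infty$ governs any fixed number of periodogram ordinates.
In their Section~3, they pointed out the difficulty of proving asymptotic
normality of spectral density estimates under this condition.

We show that the obstacle is the centering. If $\Lambda_4<\infty$ and
$f(0)>0$, then for all $m\to\infty$, $m=o(n)$, the estimator $Q_n$ is
asymptotically normal around an explicit random quantity
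(Theorem~\ref{t:w}). At each such bandwidth, this statement becomes false if
the random quantity is replaced by its expectation, or if $\Lambda_4$ is
replaced by $\Lambda_p$ with $p<4$ (Theorem~\ref{t:neg}). The positive
result is a case of an invariance principle for off-diagonal polynomials of
any degree $q$ with diffuse coefficients, valid when $\Lambda_{2q}<\infty$
(Theorem~\ref{t:inv}). It does not require a Toeplitz structure or a normal
limit.

Suppose in addition that the terms of $\Lambda_2$ decay at a polynomial rate
and that $m$ obeys the corresponding bias restriction. The random centering
is then, to the required accuracy, the same at all $m$ frequencies. This
gives a necessary and sufficient condition for \eqref{e:usual}
(Theorem~\ref{t:lrv}). It also means that the centering cancels from the
local Whittle estimator, which therefore has its usual limit with no
condition on cumulants or on the rate at which volatility forgets its past
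(Theorems~\ref{t:lw} and~\ref{t:cp}).

The closest earlier results concern martingale differences and their linear
filters. Giraitis, Taniguchi and Taqqu \cite{gtt17} proved asymptotic
normality of quadratic forms with asymptotically vanishing diagonal in
stationary ergodic martingale differences. Robinson and Henry \cite{rh99}
extended the local Whittle theory of Robinson \cite{rob95} to linear
processes whose innovations have an ARCH$(\infty)$ structure. They allow
long memory in the squares, subject to further moment and bandwidth
restrictions. Shao and Wu \cite{sw07b} treated fractionally integrated
nonlinear series under physical dependence and cumulant conditions. Dalla,
Giraitis and Hidalgo \cite{dgh06} studied the estimator for nonlinear
series, including signal plus noise models. Weighted periodogram sums of
linear processes are treated by Giraitis and Koul \cite{gk13}.

For independent variables, the invariance principle for multilinear forms is
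due to Rotar' \cite{rotar79} and to Mossel, O'Donnell and Oleszkiewicz
\cite{moo10}. We use Lindeberg's replacement method, as in \cite{moo10}.
Centering at a quadratic variation is familiar from high-frequency
econometrics, see \cite{bhls08}. The observation that lets us combine these
ideas is that, after this centering, polynomial statistics are continuous in
the norm \eqref{e:hannan}.

Section~\ref{s:pre} fixes the notation, and Section~\ref{s:est} states the
main theorems. Section~\ref{s:cpa} applies them to the local Whittle
estimator and the change point test. Examples and counterexamples are given
in Section~\ref{s:ex}, and the proofs in Section~\ref{s:p}.

\section{Preliminaries}\label{s:pre}

\subsection{The spectral density and the periodogram}

Throughout, $\{\eg_t\}$ is a strictly stationary sequence of random elements
for which $\bigcap_t\cF_t$ is trivial. This holds for iid and for strongly
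mixing sequences. The real series $\{X_t\}$ has the form \eqref{e:X}, with
$\E X_0=0$ and $\E X_0^2<\infty$. We call it a Bernoulli shift if the
$\eg_t$ are iid. With $\gamma(h)=\E X_0X_h$, put
\[
f(\og)=\frac1{2\pi}\sum_{h\in\Z}\gamma(h)e^{-\ii h\og},\quad
\cX_n(\og)=\frac1{\sqrt{2\pi n}}\sum_{t=1}^nX_te^{-\ii t\og},\quad
I_n(\og)=|\cX_n(\og)|^2.
\]
The Fourier frequencies are $\og_j=2\pi j/n$, and $\tau=2\pi f(0)$ is the
long-run variance. The symbol $\|\cdot\|_p$ denotes the $L^p$ norm of a
random variable and the entrywise $\ell^p$ norm of a deterministic array.
Positive constants $C$ and $c_0$ may change from line to line.

\subsection{Weak dependence}

Let $\cP_j=\E(\cdot\mid\cF_j)-\E(\cdot\mid\cF_{j-1})$, and set
\[
\xi_{j,k}=\cP_jX_{j+k},\qquad\theta_{k,p}=\|\xi_{0,k}\|_p,\qquad k\ge0.
\]
Thus $\Lambda_p=\sum_k\theta_{k,p}$. For each $k$, $\{\xi_{j,k}\}_{j\in\Z}$
is a stationary martingale difference sequence. Since the tail is trivial,
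$X_t=\sum_{k\ge0}\xi_{t-k,k}$. Consequently
$\gamma(h)=\sum_k\E\xi_{0,k}\xi_{0,k+|h|}$ and
$\sum_h|\gamma(h)|\le\Lambda_2^2$, so $f$ is continuous if
$\Lambda_2<\infty$.

For a Bernoulli shift, let $Z_{\{j\}}$ be the variable obtained from $Z$ by
replacing $\eg_j$ with an independent copy. The physical dependence
coefficients are $\delta_{k,p}=\|X_k-X_{k,\{0\}}\|_p$, and we write
$\Theta_p=\sum_k\delta_{k,p}$. Because $\cP_jZ=\E(Z-Z_{\{j\}}\mid\cF_j)$, we
have $\Lambda_p\le\Theta_p$, see \cite{wu05}.

For square integrable $A$ and $B$, define the bracket
$[A,B]=\sum_j\cP_jA\,\overline{\cP_jB}$.

\begin{definition}
Let $\Lambda_2<\infty$ and $D_j=\sum_{k\ge0}\xi_{j,k}$. The \emph{realized
spectral density} and the \emph{realized long-run variance} are
\[
F_n(\og)=[\cX_n(\og),\cX_n(\og)]\qquad\text{and}\qquad
V_n=\frac1n\sum_{j=1}^nD_j^2.
\]
\end{definition}

We have $\E F_n(\og)=\E I_n(\og)$ and $\E V_n=\tau$. If $\{X_t\}$ is a
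martingale difference sequence, then
$2\pi F_n(\og)=V_n=n^{-1}\sum_{t=1}^nX_t^2$ for all $\og$. In general,
neither quantity is observable.

\section{Estimation of the long-run variance}\label{s:est}

The first theorem uses two assumptions.

\begin{assumption}\label{a:dep}
$\Lambda_4<\infty$, $f(0)>0$, and $\sum_kk^\beta\theta_{k,2}<\infty$ for
some $\beta\in(0,2]$.
\end{assumption}

\begin{assumption}\label{a:m}
$m\to\infty$ and $m=o(n^{2\beta/(2\beta+1)})$, with $\beta$ from
Assumption~\ref{a:dep}.
\end{assumption}

\begin{theorem}\label{t:lrv}
Under Assumptions~\ref{a:dep} and~\ref{a:m},
\begin{equation}\label{e:lrv}
\frac{\sqrt m}{\tau}\,(2\pi Q_n-V_n)\convd\cN(0,1).
\end{equation}
Under Assumption~\ref{a:dep}, convergence \eqref{e:usual} holds for all
bandwidths that satisfy Assumption~\ref{a:m} if and only if
$V_n-\tau=O_P(n^{-\beta/(2\beta+1)})$.
\end{theorem}

The exponent $\beta$ serves only to replace $2\pi F_n(\og_j)$ by $V_n$.
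Around $F_n$ itself, no rate is needed, and the frequencies can lie
anywhere.

\begin{theorem}\label{t:w}
Let $\Lambda_4<\infty$. Let $\kappa=(\kappa_j)_{1\le j<n/2}$ be real weights
depending on $n$, of which $o(n)$ are nonzero. Put
$s_n^2=\sum_j\kappa_j^2f(\og_j)^2$. If
$\|\kappa\|_\infty/\|\kappa\|_2\to0$ and $\liminf s_n/\|\kappa\|_2>0$, then
\[
\frac1{s_n}\sum_j\kappa_j\bigl(I_n(\og_j)-F_n(\og_j)\bigr)\convd\cN(0,1).
\]
In particular, if $f(0)>0$, $m\to\infty$ and $m=o(n)$, then
\[
\frac{\sqrt m}{f(0)}\Bigl(Q_n-\frac1m\sum_{j=1}^mF_n(\og_j)\Bigr)
\convd\cN(0,1).
\]
\end{theorem}

We now formulate the invariance principle behind Theorem~\ref{t:w}. For a
finitely supported kernel $c:\Z^r\to\mathbb R$, define the off-diagonal
polynomial
\begin{equation}\label{e:J}
J_X(c)=\sum_{\mathbf t\in\Z^r}c(\mathbf t)
\sum_{j_1,\ldots,j_r\ \mathrm{distinct}}
\cP_{j_1}X_{t_1}\cdots\cP_{j_r}X_{t_r}.
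\end{equation}
For $r=1$ this is $\sum_tc(t)X_t$, and for $r=2$ it is
$\sum_{s,t}c(s,t)(X_sX_t-[X_s,X_t])$. For martingale differences it is the
sum of $c(\mathbf t)X_{t_1}\cdots X_{t_r}$ over distinct times. We show in
Section~\ref{ss:aux} that
\begin{equation}\label{e:Jbound}
\|J_X(c)\|_2\le C_r\Lambda_{2r}^r\|c\|_2,
\end{equation}
so $J_X$ extends to $\ell^2(\Z^r)$ when $\Lambda_{2r}<\infty$.

Let $\{Y_t\}$ be a centered Gaussian series with autocovariances $\gamma$.
The Gaussian counterpart of \eqref{e:J} is
\[
W_Y(c)=\sum_{\mathbf t\in\Z^r}c(\mathbf t)\,{:}Y_{t_1}\cdots Y_{t_r}{:}\,.
\]
Here the Wick product is the ordinary product minus its orthogonal
projection onto polynomials of lower degree. For example,
${:}Y_sY_t{:}=Y_sY_t-\gamma(s-t)$. The map $W_Y$ also extends to
$\ell^2(\Z^r)$.

\begin{definition}
A bounded sequence of kernels $c_n\in\ell^2(\Z^r)$ is \emph{diffuse} if, as
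$n\to\infty$,
\begin{align}
\sup_{t\in\Z}\ \sum_{\mathbf t:\,t_i=t}c_n(\mathbf t)^2&\to0
\quad\text{for every }i,\label{e:d1}\\
\sum_{\mathbf t:\,t_i-t_l=h}c_n(\mathbf t)^2&\to0
\quad\text{for all }i\ne l\text{ and }h\in\Z.\label{e:d2}
\end{align}
\end{definition}

\begin{theorem}\label{t:inv}
Let $q\ge1$ be an integer and $\Lambda_{2q}<\infty$. For $1\le r\le q$, let
$c_{n,r}\in\ell^2(\Z^r)$ be diffuse. Then, for every bounded continuous
function $\phi$,
\[
\E\phi\Bigl(\sum_{r=1}^qJ_X(c_{n,r})\Bigr)
-\E\phi\Bigl(\sum_{r=1}^qW_Y(c_{n,r})\Bigr)\to0.
\]
\end{theorem}

Every limit law for diffuse Wick polynomials of $\{Y_t\}$, normal or not,
therefore carries over to $\{X_t\}$. Joint laws carry over too, since linear
combinations of diffuse kernels are diffuse. The lag window estimators of
\cite{sw07a} are covered, because the kernels
$(nB_n)^{-1/2}w((s-t)/B_n)\cos((s-t)\og)$, $1\le s,t\le n$, are diffuse if
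$B_n\to\infty$ and $w$ is bounded with compact support.

Neither part of the definition can be omitted. For \eqref{e:d1}, consider
$X_0X_n$ with independent signs $X_t$. For \eqref{e:d2}, consider
$n^{-1/2}\sum_{t=1}^nX_tX_{t+1}$ with martingale differences such that
$\E X_0^2X_1^2\ne\gamma(0)^2$.

The next result explains why the random centering is not seen under physical
dependence.

\begin{proposition}\label{p:phys}
Let $\{X_t\}$ be a Bernoulli shift with $\Theta_4<\infty$, and let $c_n$ be
diffuse, finitely supported kernels on $\Z^2$. Then
\[
\sum_{s,t}c_n(s,t)\bigl([X_s,X_t]-\gamma(s-t)\bigr)\to0\quad\text{in }L^2.
\]
In particular, $F_n$ may then be replaced by $\E I_n$ in Theorem~\ref{t:w}.
\end{proposition}

\begin{remark}
This recovers Theorems~2 and~7 of \cite{ckm}. Theorem~1 of that paper
assumes $\|X_k-X_k^{(k)}\|_4=O(k^{-\eta})$ with $\eta>3$, where $X_k^{(k)}$
is obtained by resampling all $\eg_t$ with $t\le0$. The bound gives
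$\sum_{l\ge k}\theta_{l,2}^2=\|\E(X_k\mid\cF_0)\|_2^2=O(k^{-2\eta})$. If
$\eta>5/2$, the Cauchy--Schwarz inequality on dyadic blocks yields
$\sum_kk^2\theta_{k,2}<\infty$, and $\Theta_4<\infty$ by Lemma~1 of
\cite{ckm}. Proposition~\ref{p:phys} and Lemma~\ref{l:F} below then give
\eqref{e:usual} for $f(0)>0$, $m\to\infty$ and $m=o(n^{4/5})$.
\end{remark}

\section{Application to change point analysis}\label{s:cpa}

In this section, the conditions of Section~\ref{s:pre} and
Assumption~\ref{a:dep} are imposed on a noise series $\{u_t\}$, and $X_t$
denotes the observations. The first model is fractional integration,
\begin{equation}\label{e:frac}
X_t=\mu+\sum_{k=0}^\infty\psi_ku_{t-k},\qquad
\sum_{k=0}^\infty\psi_kz^k=(1-z)^{-d},\qquad|d|<\tfrac12.
\end{equation}
The series converges in $L^2$ by \eqref{e:Jbound}, and its Hurst exponent is
$H=d+1/2$. Put $\nu_j=\log j-m^{-1}\sum_{l=1}^m\log l$. The local Whittle
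estimator $\widehat H$ minimizes
\begin{equation}\label{e:L}
\mathcal L(h)=\log\Bigl(\frac1m\sum_{j=1}^me^{(2h-1)\nu_j}I_n(\og_j)\Bigr)
\end{equation}
over a compact interval, which is always assumed to contain the true
exponent in its interior. Function \eqref{e:L} is a rearrangement of the
objective function in \cite{ckm,rob95}.

\begin{theorem}\label{t:lw}
Suppose that \eqref{e:frac} holds, $\{u_t\}$ satisfies
Assumption~\ref{a:dep} and $m$ satisfies Assumption~\ref{a:m}. Then
$2\sqrt m\,(\widehat H-H)\convd\cN(0,1)$.
\end{theorem}

The second model has one change in mean,
\begin{equation}\label{e:cm}
X_t=\mu+\Delta\one\{t>n^\star\}+u_t,\qquad
n^\star=\lfloor n\vartheta\rfloor,\quad0<\vartheta<1,
\end{equation}
where $\Delta$ may depend on $n$. Let
$U_k=\sum_{t=1}^kX_t-\frac kn\sum_{t=1}^nX_t$, and let $\hat n$ be the
smallest maximizer of $|U_k|$ over $1\le k<n$. Subtract from the two
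segments $t\le\hat n$ and $t>\hat n$ their sample means, and let
$\widehat H^{(R)}$ be the local Whittle estimator computed from these
residuals. The test of \cite{bp12} rejects \eqref{e:cm} if
$2\sqrt m\,(\widehat H^{(R)}-1/2)$ exceeds a standard normal quantile.

\begin{theorem}\label{t:cp}
Let $\{u_t\}$ satisfy Assumption~\ref{a:dep} and $m$ satisfy
Assumption~\ref{a:m}.
\begin{enumerate}
\item[(a)] If \eqref{e:cm} holds and $m/(n\Delta^2)\to0$, then
$2\sqrt m\,(\widehat H^{(R)}-1/2)\convd\cN(0,1)$.
\item[(b)] If \eqref{e:frac} holds with $0\le d<1/2$, then
$2\sqrt m\,(\widehat H^{(R)}-H)\convd\cN(0,1)$.
\end{enumerate}
\end{theorem}

The test thus has the correct asymptotic size in case (a) and when there is
no change, and it is consistent against \eqref{e:frac} with $d>0$. The
arguments of \cite{ckm,rob95} pass through a bound of order $m^{-1/2}$ for
the error of the smoothed periodogram. That bound can fail under our
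assumptions, and we do not use it.

\section{Examples and counterexamples}\label{s:ex}

We first consider the long memory version \cite{bcl98} of the stochastic
volatility model studied in \cite{ckm},
\begin{equation}\label{e:sv}
r_t=e^{x_t/2}\epsilon_t,\qquad x_t=\sum_{k=0}^\infty\psi_kw_{t-k}.
\end{equation}
The $\psi_k$ are as in \eqref{e:frac} with $0<d<1/2$. The variables
$\epsilon_t\sim\cN(0,1)$ and $w_t\sim\cN(0,\sigma_w^2)$, $\sigma_w>0$, are
all independent, and $\eg_t=(w_t,\epsilon_t)$.

\begin{proposition}\label{p:sv}
Consider model \eqref{e:sv}.
\begin{enumerate}
\item[(a)] Let $a(y,x)$ be measurable, odd in $y$, and Lipschitz in $y$ with
a constant $\rho\in(0,1)$ that does not depend on $x$. The stationary causal
solution of $X_t=a(X_{t-1},x_t)+r_t$ satisfies $\theta_{k,p}=O(\rho^k)$ for
every $1\le p<\infty$.
\item[(b)] Let $X_t=r_t$, $m\to\infty$ and $m=o(n)$. Then \eqref{e:usual}
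holds if $m/n^{1-2d}\to0$ and fails if $m/n^{1-2d}\to\infty$.
\item[(c)] The series $|r_t|$ has the form \eqref{e:frac} with the same $d$,
and its noise satisfies Assumption~\ref{a:dep} for every
$0<\beta<\min(d,1/2-d)$.
\end{enumerate}
\end{proposition}

Both halves of the data example in \cite{ckm} are therefore covered within
one model, with a shorter range of bandwidths for the absolute returns. For
the returns with $d=0.4$, relation \eqref{e:usual} breaks down beyond
$m=n^{1/5}$, while the test keeps its size for all $m\to\infty$ with
$m=o(n^{4/5})$.

We turn to the limits of the theory. Say that $Z_n$ \emph{escapes} along a
subsequence if $P(Z_n\le x)\to1/2$ along it for every real $x$.

\begin{theorem}\label{t:neg}
Fix any bandwidth sequence with $m\to\infty$ and $m=o(n)$.
\begin{enumerate}
\item[(a)] There is a bounded Bernoulli shift with a constant positive
spectral density and $\Lambda_p<\infty$ for all $p$, for which
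$\sqrt m\,(Q_n-\E Q_n)$ and $\sqrt m\,(\widehat H-1/2)$ escape along a
subsequence.
\item[(b)] There is a Bernoulli shift that is a martingale difference
sequence with $\Lambda_p<\infty$ for all $p<4$, for which
$\sqrt m\,(2\pi Q_n-V_n)$ and $\sqrt m\,(\widehat H-1/2)$ escape along a
subsequence.
\end{enumerate}
\end{theorem}

By (a), the random centering in Theorem~\ref{t:w} is needed, and the rate in
Assumption~\ref{a:dep} cannot be replaced by any smoothness condition on
$f$. By (b), the exponent $4$ cannot be lowered in
Theorems~\ref{t:lrv}, \ref{t:w} and~\ref{t:lw}.

\section{Proofs of the results of Sections \ref{s:est}, \ref{s:cpa}
and \ref{s:ex}}\label{s:p}

\subsection{Auxiliary lemmas}\label{ss:aux}

We write $\sum^{\ne}$ for summation over vectors with distinct coordinates.

\begin{lemma}\label{l:ml}
Let $p\ge2r$. For $1\le i\le r$, let $\{\eta_j^{(i)}\}_j$ be martingale
differences with respect to a common filtration, with
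$\sup_j\|\eta_j^{(i)}\|_p\le b_i$. Then, for every finitely supported array
$a$,
\[
\Bigl\|\sum\nolimits^{\ne}_{\mathbf j}a(\mathbf j)\,
\eta^{(1)}_{j_1}\cdots\eta^{(r)}_{j_r}\Bigr\|_{p/r}
\le C_{p,r}\,\|a\|_2\,b_1\cdots b_r.
\]
\end{lemma}

\begin{proof}
The inequalities of Burkholder and Minkowski give
$\|\sum_jd_j\|_s^2\le C_s\sum_j\|d_j\|_s^2$ for martingale differences $d_j$
and $s\ge2$. This settles $r=1$. For $r>1$, split the sum according to the
$r!$ orderings of the indices, and consider $j_1<\dots<j_r$. This part
equals $\sum_j\eta^{(r)}_jZ_j$, where $Z_j$ is a predictable form of degree
$r-1$. H\"older's inequality and induction give
\[
\|\eta^{(r)}_jZ_j\|_{p/r}\le b_r\|Z_j\|_{p/(r-1)}
\le C\|a(\cdot,j)\|_2\,b_1\cdots b_r.
\]
Now apply the first inequality with $s=p/r$.
\end{proof}

The substitution $\mathbf t=\mathbf j+\mathbf k$ in \eqref{e:J} gives
\begin{equation}\label{e:Jk}
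J_X(c)=\sum_{k_1,\ldots,k_r\ge0}\ \sum\nolimits^{\ne}_{\mathbf j}
c(\mathbf j+\mathbf k)\,\xi_{j_1,k_1}\cdots\xi_{j_r,k_r}.
\end{equation}
By Lemma~\ref{l:ml}, the inner sum has $L^2$ norm at most
$C\|c\|_2\prod_i\theta_{k_i,2r}$. This proves \eqref{e:Jbound}.

\begin{lemma}\label{l:F}
Under Assumption~\ref{a:dep}, $V_n\to\tau$ in probability, and for all $n$
and $\og$,
\[
\E|2\pi F_n(\og)-V_n|\le C\bigl(|\og|^\beta+n^{-\min(\beta,1)}\bigr).
\]
\end{lemma}

\begin{proof}
We have
$|\operatorname{Cov}(D_0^2,D_h^2)|\le\|D_0^2\|_2
\|\E(D_0^2\mid\cF_{-h})-\tau\|_2$ for $h\ge0$. This tends to zero by reverse
martingale convergence, so $V_n\to\tau$ in $L^2$. Next, let
$N_{k,l}=\{j:1\le j+k\le n,\ 1\le j+l\le n\}$. Then
\begin{equation}\label{e:Fexp}
2\pi F_n(\og)=\frac1n\sum_{k,l\ge0}\cos((k-l)\og)
\sum_{j\in N_{k,l}}\xi_{j,k}\xi_{j,l}.
\end{equation}
Replacing the cosine by $1$ and $N_{k,l}$ by $\{1,\ldots,n\}$ turns the
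right-hand side into $V_n$. The two index sets differ in at most
$2\min(n,k+l)$ points, and $|1-\cos x|\le2|x|^\beta$. The expected absolute
difference is therefore at most
\[
2\sum_{k,l\ge0}\theta_{k,2}\theta_{l,2}
\Bigl\{(k+l)^\beta|\og|^\beta+\Bigl(\frac{k+l}n\Bigr)^{\min(\beta,1)}\Bigr\}.
\qedhere
\]
\end{proof}

The next lemma removes the fractional filter. In model \eqref{e:frac}, let
$\Psi(\og)=(1-e^{-\ii\og})^{-d}$, and define $A_j$ and $B_j$ for
$1\le j<n/2$ by
\[
A_j=\frac1{\sqrt n}\sum_{t=1}^nu_te^{-\ii t\og_j},\qquad
\sqrt{2\pi}\,\cX_n(\og_j)=\Psi(\og_j)(A_j+B_j).
\]

\begin{lemma}\label{l:frac}
Suppose that $\{u_t\}$ has $\Lambda_4<\infty$, and fix
$\alpha\in(|d|,1/2)$. Then $\E|A_j|^2\le C$ and $\E|B_j|^2\le C/j$.
Moreover, for real weights $\kappa_j$ and $m<n/2$,
\[
\E\Bigl|\sum_{j=1}^m\kappa_j\bigl(|A_j+B_j|^2-|A_j|^2\bigr)\Bigr|
\le C\|\kappa\|_\infty m^\alpha.
\]
\end{lemma}

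\begin{proof}
Put $T_k(\og)=\sum_{l>k}\psi_le^{-\ii l\og}$ for $k\ge0$. Collecting
coefficients gives $A_j=\sum_sa_j(s)u_s$ and $B_j=\sum_sb_j(s)u_s$, where
$a_j(s)=n^{-1/2}e^{-\ii s\og_j}\one\{1\le s\le n\}$ and
\[
b_j(s)=\frac{e^{-\ii s\og_j}}{\sqrt n\,\Psi(\og_j)}
\bigl(T_{-s}(\og_j)\one\{s\le0\}-T_{n-s}(\og_j)\one\{s\le n\}\bigr).
\]
The sequence $(\psi_l)_{l\ge1}$ is monotone and $O(l^{d-1})$, and
$|\Psi(\og)|$ is of exact order $\og^{-d}$ on $(0,\pi]$. Summation by parts
gives $|T_k(\og)|\le C(k+1)^{d-1}/\og$. For $(k+1)\og\le1$, we use instead
$|T_k|\le|\Psi|+C(k+1)^d$ if $d\ge0$, and $|T_k|\le C(k+1)^d$ if $d<0$.
Hence
\[
|T_k(\og)/\Psi(\og)|\le Cv((k+1)\og),\qquad
v(x)=\min(x^{-\alpha},x^{\alpha-1}).
\]
The function $v$ is decreasing and square integrable on $(0,\infty)$, and
$\int_0^yv\le Cy^\alpha$. Comparing sums with integrals, we get
\begin{equation}\label{e:b}
\|b_j\|_2^2\le\frac Cj,\qquad
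\sup_{h\in\Z}\sum_s|a_j(s)b_j(s+h)|
\le\frac Cn\sum_{k=1}^nv(k\og_j)\le Cj^{\alpha-1}.
\end{equation}
The bounds on $\E|A_j|^2$ and $\E|B_j|^2$ now follow from \eqref{e:Jbound}.

The weighted sum in the lemma equals
\[
J_u(c)+\sum_{j=1}^m\kappa_j
\bigl(2\operatorname{Re}[A_j,B_j]+[B_j,B_j]\bigr),
\]
where
$c=\operatorname{Re}\sum_j\kappa_j(2a_j\otimes\bar b_j+b_j\otimes\bar b_j)$.
This identity is immediate for finitely supported coefficients and extends
by continuity in $L^1$. The $a_j$ are orthonormal, so
\[
\|c\|_2\le\|\kappa\|_\infty\Bigl\{2\Bigl(\sum_{j\le m}\|b_j\|_2^2\Bigr)^{1/2}
+\sum_{j\le m}\|b_j\|_2^2\Bigr\}\le C\|\kappa\|_\infty\log(2m).
\]
By \eqref{e:Jbound}, this controls $J_u(c)$. For the brackets, we have
$\E[B_j,B_j]=\E|B_j|^2\le C/j$, and by \eqref{e:b},
\[
\E|[A_j,B_j]|\le\sum_{k,l\ge0}\theta_{k,2}\theta_{l,2}
\sum_s|a_j(s+k)b_j(s+l)|\le Cj^{\alpha-1}.
\]
Summing over $j\le m$ finishes the proof.
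\end{proof}

\subsection{The invariance principle}

\begin{proof}[\sc Proof of Theorem~\ref{t:inv}]
\emph{Step 1: a version of the Gaussian series.}
Let $\{G_{j,k}\}$ be a centered Gaussian array, independent of $\{\eg_t\}$
and independent over $j$, with $\E G_{j,k}G_{j,l}=\E\xi_{0,k}\xi_{0,l}$. The
series $Y_t=\sum_kG_{t-k,k}$ has autocovariances $\gamma$. Wick products are
multilinear, so
\begin{equation}\label{e:Wk}
W_Y(c)=\sum_{k_1,\ldots,k_r\ge0}\ \sum_{\mathbf j}c(\mathbf j+\mathbf k)\,
{:}G_{j_1,k_1}\cdots G_{j_r,k_r}{:}\,.
\end{equation}
We use two standard facts from Chapters~3 and~4 of \cite{janson}. The linear
map $g_1\otimes\dots\otimes g_r\mapsto{:}g_1\cdots g_r{:}$ from the
Hilbert tensor power of a Gaussian space into $L^2$ has norm $\sqrt{r!}$.
The Wick product of independent factors is their ordinary product.

For fixed $\mathbf k$, the tensors with different $\mathbf j$ are
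orthogonal. Any part of the inner sum in \eqref{e:Wk} thus has $L^2$ norm at
most $\sqrt{r!}\prod_i\theta_{k_i,2}$ times the $\ell^2$ norm of its
coefficients. In particular, $W_Y$ is bounded on $\ell^2(\Z^r)$. Both
sequences in the theorem are therefore tight, and we may assume that $\phi$
has three bounded derivatives. We may also assume that the kernels are
finitely supported.

\emph{Step 2: reduction to a polynomial with separated indices.}
Fix integers $K,L\ge1$. Delete from \eqref{e:Jk} and \eqref{e:Wk} all terms
with $\max_ik_i\ge K$. By Lemma~\ref{l:ml} and Step~1, the $L^2$ error is at
most $C_0\sum_{k\ge K}\theta_{k,2q}$, where $C_0$ does not depend on $K$ or
$n$. Next delete all terms with $|j_i-j_l|\le L$ for some $i\ne l$. For
these terms $|t_i-t_l|\le K+L$, so by \eqref{e:d2} the $L^2$ error tends to
zero as $n\to\infty$.

Write $\xi_j=(\xi_{j,k})_{k<K}$ and $G_j=(G_{j,k})_{k<K}$, and let $\Sigma$
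be their common covariance matrix. What remains of the two sums over $r$ is
$\Phi((\xi_j)_j)$ and $\Phi((G_j)_j)$, for one and the same polynomial
$\Phi$ in finitely many vectors $z_j\in\mathbb R^K$. In each of its
monomials, the indices $j$ are more than $L$ apart.

Let $\lambda_j$ be the sum of the squared coefficients of the remaining
terms that involve $z_j$. Then $\sum_j\lambda_j\le C$, and
$\lambda^*=\max_j\lambda_j\to0$ by \eqref{e:d1}. Here and in Step~3, $C$ may
depend on $K$ but not on $L$, $j$ or $n$.

\emph{Step 3: replacement.}
Let $S_j$ be the value of $\Phi$ at
$(\ldots,\xi_{j-2},\xi_{j-1},0,G_{j+1},G_{j+2},\ldots)$, and let $Z_j$ be
the gradient of $\Phi$ with respect to $z_j$ at this point. Since $\Phi$ is
affine in $z_j$,
\begin{equation}\label{e:tel}
\E\phi(\Phi(\xi))-\E\phi(\Phi(G))
=\sum_j\E\bigl\{\phi(S_j+Z_j^\top\xi_j)-\phi(S_j+Z_j^\top G_j)\bigr\}.
\end{equation}
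Define $S_j'$ like $S_j$, but with $\xi_{j-L},\ldots,\xi_{j-1}$ also set to
zero. Because the indices are separated, both $S_j'$ and $Z_j$ are
measurable with respect to $\cF_{j-L-1}\vee\sigma(G_l:l>j)$.

The mixed sequences of arguments are martingale differences for the
filtration $\cF_t\vee\sigma(G_l:l\le t)$. Put $s=2q/(q-1)$, with $s=\infty$
if $q=1$. Lemma~\ref{l:ml} with $p=2q$ gives
\begin{equation}\label{e:Z}
\|Z_j\|_s\le C\sqrt{\lambda_j},\qquad
\|S_j-S_j'\|_2\le C\sqrt{L\lambda^*}.
\end{equation}
For $z=\xi_j$ or $z=G_j$, Taylor's formula gives
\[
\phi(S_j+Z_j^\top z)=\phi(S_j)+\phi'(S_j)Z_j^\top z
+\tfrac12\phi''(S_j')(Z_j^\top z)^2+R_j(z),
\]
where
\[
|R_j(z)|\le C|Z_j|^2|z|^2\min(1,\varrho_j),\qquad
\varrho_j=|Z_j||z|+|S_j-S_j'|.
\]
The linear term has mean zero for both choices of $z$.

For the quadratic terms, condition on $\cF_{j-L-1}\vee\sigma(G_l:l>j)$ and
use H\"older's inequality with $2/s+1/q=1$. By \eqref{e:Z}, their
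expectations differ by at most $C\lambda_j\pi_L$, where
\[
\pi_L=\bigl\|\E(\xi_0\xi_0^\top\mid\cF_{-L-1})-\Sigma\bigr\|_q.
\]
The tail is trivial and $\xi_0\in L^{2q}$, so $\pi_L\to0$ as $L\to\infty$.

For the remainders, \eqref{e:Z} gives $\E\varrho_j\le C\sqrt{L\lambda^*}$.
The same H\"older inequality yields, for every $M>0$,
\[
\E|R_j(z)|\le C\lambda_j\Bigl\{\bigl\||z|^2\one\{|z|>M\}\bigr\|_q
+M^2(\E\varrho_j)^{1/q}\Bigr\}.
\]
The law of $z$ does not depend on $j$. Letting $n\to\infty$ and then
$M\to\infty$ shows that $\sum_j\E|R_j(z)|\to0$.

By \eqref{e:tel} and Step~2, the upper limit of the absolute difference in
the theorem is at most
$C\pi_L+2C_0\|\phi'\|_\infty\sum_{k\ge K}\theta_{k,2q}$. Let $L\to\infty$
and then $K\to\infty$.
\end{proof}

\subsection{Proofs of the other results of Section \ref{s:est}}

\begin{proof}[\sc Proof of Theorem~\ref{t:w}]
We have $\sum_j\kappa_j(I_n(\og_j)-F_n(\og_j))=J_X(M)$ for the matrix
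\begin{equation}\label{e:M}
M(s,t)=\frac1{2\pi n}\sum_j\kappa_j\cos((s-t)\og_j),\qquad1\le s,t\le n.
\end{equation}
This matrix is circulant, with eigenvalue $\kappa_j/(4\pi)$ at each of the
frequencies $\pm\og_j$ and zero elsewhere. Thus
$\|M\|_{\rm op}=\|\kappa\|_\infty/(4\pi)$ and
$\|M\|_2^2=\|\kappa\|_2^2/(8\pi^2)$. Every row and column has squared norm
$\|M\|_2^2/n$. Every diagonal has squared norm at most
$\|\kappa\|_1^2/n$, which is $o(\|\kappa\|_2^2)$ because only $o(n)$ weights
are nonzero. Hence $M/s_n$ is diffuse, and by Theorem~\ref{t:inv} it
suffices to treat $W_Y(M)$.

Let $\Gamma=(\gamma(s-t))_{1\le s,t\le n}$. The variable $W_Y(M)$ is
distributed as $\sum_l\mu_l(N_l^2-1)$, where the $N_l$ are independent
standard normal and the $\mu_l$ are the eigenvalues of
$\Gamma^{1/2}M\Gamma^{1/2}$. We have
$\max_l|\mu_l|\le C\|\kappa\|_\infty=o(s_n)$. By Lyapunov's theorem, it
remains to show that the variance $2\operatorname{tr}[(M\Gamma)^2]$ is
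asymptotic to $s_n^2$.

The circulant matrix $\widetilde\Gamma=(\sum_{l\in\Z}\gamma(s-t+ln))_{s,t}$
has eigenvalues $2\pi f(\og_j)$, so
$2\operatorname{tr}[(M\widetilde\Gamma)^2]=s_n^2$. Fix $K$. In
$\widetilde\Gamma-\Gamma$, the lags of modulus at most $K$ appear only in
two $K\times K$ corners. The other lags form a matrix whose operator norm is
at most $\sum_{|h|>K}|\gamma(h)|$. Therefore
\[
\|M(\widetilde\Gamma-\Gamma)\|_2\le CK\|\kappa\|_\infty
+\|\kappa\|_2\sum_{|h|>K}|\gamma(h)|.
\]
Since $K$ is arbitrary, the left-hand side is $o(s_n)$. Both $\|M\Gamma\|_2$
and $\|M\widetilde\Gamma\|_2$ are $O(s_n)$, so the two traces differ by
$o(s_n^2)$.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{t:lrv}]
Assumption~\ref{a:m} implies
$\sqrt m\,\{(m/n)^\beta+n^{-\min(\beta,1)}\}\to0$. By Lemma~\ref{l:F},
\begin{equation}\label{e:flat}
\frac1{\sqrt m}\sum_{j=1}^m\kappa_j\bigl(2\pi F_n(\og_j)-V_n\bigr)=o_P(1)
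\qquad\text{whenever }\|\kappa\|_1=O(m).
\end{equation}
With $\kappa_j=1$, this and Theorem~\ref{t:w} give \eqref{e:lrv}. The
sufficiency of the condition on $V_n$ follows at once.

For necessity, put $m_n^*=n^{2\beta/(2\beta+1)}$ and suppose that
$\sqrt{m_n^*}\,(V_n-\tau)$ is not tight. Then there are $c_0>0$ and
$n_1<n_2<\cdots$ such that, at $n=n_\ell$, we have $m_n^*\ge\ell^2$ and
$P(\sqrt{m_n^*}\,|V_n-\tau|>\ell)>c_0$. The bandwidth
$m=\lceil m_n^*/\ell\rceil$ for $n_\ell\le n<n_{\ell+1}$ satisfies
Assumption~\ref{a:m}, and $\sqrt m\,(V_n-\tau)$ is not tight. By
\eqref{e:lrv}, neither is $\sqrt m\,(Q_n-f(0))$.
\end{proof}

\begin{proof}[\sc Proof of Proposition~\ref{p:phys}]
We use approximation by finitely dependent series, as in \cite{lw10}. Let
$X$ and $X'$ be centered Bernoulli shifts with the same innovations, and let
$Z=\sum c(s,t)X_sX_t'$. Then
\[
Z-Z_{\{j\}}=\sum_s(X_s-X_{s,\{j\}})\sum_tc(s,t)X_t'
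+\sum_t(X_t'-X'_{t,\{j\}})\sum_sc(s,t)X_{s,\{j\}}.
\]
By Lemma~\ref{l:ml} with $r=1$ and $p=4$, the first term has $L^2$ norm at
most $C\Theta_4(X')\sum_s\delta_{s-j,4}(X)\|c(s,\cdot)\|_2$. The second term
is symmetric to it. Since
$\operatorname{Var}Z=\sum_j\|\cP_jZ\|_2^2\le\sum_j\|Z-Z_{\{j\}}\|_2^2$,
Young's convolution inequality gives
\begin{equation}\label{e:es}
\|Z-\E Z\|_2\le C\,\Theta_4(X)\,\Theta_4(X')\,\|c\|_2.
\end{equation}
By Lemma~\ref{l:ml}, the same bound holds for $Z-\sum c(s,t)[X_s,X_t']$. It
therefore holds for $\sum c(s,t)([X_s,X'_t]-\E X_sX'_t)$.

Let $X_t^K=\E(X_t\mid\eg_{t-K},\ldots,\eg_t)$. Then
$\Theta_4(X^K)\le\Theta_4(X)$, and
\[
\Theta_4(X-X^K)\le2\sum_k\min\bigl(\delta_{k,4},\|X_0-X_0^K\|_4\bigr)\to0
\quad\text{as }K\to\infty.
\]
By bilinearity, it suffices to prove the proposition for $X^K$. Its brackets
and covariances vanish for $|s-t|>K$, so $c_n$ may be restricted to the band
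$|s-t|\le K$. The norm of this restriction tends to zero by \eqref{e:d2},
and the bound just proved applies.
\end{proof}

\subsection{Proofs of the results of Section \ref{s:cpa}}

Theorem~\ref{t:lw} is the case $E_j'=E_j''=0$ of the following lemma.

\begin{lemma}\label{l:lw}
Let $\{u_t\}$ and $m$ satisfy Assumptions~\ref{a:dep} and~\ref{a:m}, and let
$\Psi$, $A_j$, $B_j$ and $\alpha$ be as in Lemma~\ref{l:frac}. Suppose that
$\widehat H$ is computed from data whose periodogram satisfies
$2\pi I_n(\og_j)=|\Psi(\og_j)|^2|A_j+B_j+E_j'+E_j''|^2$, where
\[
\max_{j\le m}j^{1-\alpha}|E_j'|=O_P(1),\qquad\sum_{j=1}^m|E_j''|^2=o_P(1).
\]
Then $2\sqrt m\,(\widehat H-H)\convd\cN(0,1)$, where $H=d+1/2$.
\end{lemma}

\begin{proof}
Fix $x\in\mathbb R$. The function \eqref{e:L} is convex, and its derivative
at $H+x/(2\sqrt m)$ has the sign of
\[
S_n(x)=\frac1{\sqrt m}\sum_{j=1}^m\kappa_j|A_j+B_j+E_j'+E_j''|^2,
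\]
where
\begin{equation}\label{e:kappa}
\kappa_j=\nu_je^{x\nu_j/\sqrt m}\,\og_j^{2d}|\Psi(\og_j)|^2.
\end{equation}
Hence, for large $n$,
\begin{equation}\label{e:convex}
P(S_n(x)>0)\le P\bigl(2\sqrt m\,(\widehat H-H)\le x\bigr)\le P(S_n(x)\ge0).
\end{equation}
We have $\sum_j\nu_j=0$ and $\og^{2d}|\Psi(\og)|^2=1+O(\og^2)$. Stirling's
formula gives $\nu_j=1+\log(j/m)+o(1)$ uniformly in $j$. As
$\int_0^1(1+\log v)^2dv=1$ and $m^{5/2}/n^2\to0$, it follows that
\[
\|\kappa\|_\infty=O(\log m),\qquad\|\kappa\|_2^2\sim m,\qquad
\frac1{\sqrt m}\sum_{j=1}^m\kappa_j\to x.
\]
Since $\E|A_j+B_j|^2\le C$, we have
\begin{align*}
\sum_j|\kappa_j||A_j+B_j||E_j'|&=O_P(m^\alpha\log m),\\
\sum_j|\kappa_j||A_j+B_j||E_j''|&=o_P(\sqrt m),\\
\sum_j|\kappa_j||E_j'+E_j''|^2&=O_P(\log m),
\end{align*}
where the second line uses the Cauchy--Schwarz inequality. So $E_j'$ and
$E_j''$ can be dropped from $S_n(x)$ at a cost of $o_P(1)$. By
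Lemma~\ref{l:frac}, so can $B_j$. With $V_n$ and $\tau$ referring to
$\{u_t\}$, we are left with
\[
S_n(x)=\frac1{\sqrt m}\sum_{j=1}^m\kappa_j(|A_j|^2-V_n)
+\frac{V_n}{\sqrt m}\sum_{j=1}^m\kappa_j+o_P(1).
\]
The first term converges in distribution to $\cN(0,\tau^2)$ by
Theorem~\ref{t:w} and \eqref{e:flat}. The second converges in probability to
$\tau x$ by Lemma~\ref{l:F}. Both outer probabilities in \eqref{e:convex}
therefore tend to the standard normal distribution function at $x$.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{t:cp}]
Let $\hat\Delta$ be the mean of the second segment minus the mean of the
first. Up to an additive constant, which does not affect the periodogram at
$\og_1,\ldots,\og_m$, the residuals are $X_t-\hat\Delta\one\{t>\hat n\}$. We
shall use the bound
\begin{equation}\label{e:step}
\Bigl|\sum_{t=k+1}^ne^{-\ii t\og_j}\Bigr|\le\frac n{2j},\qquad1\le j<n/2.
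\end{equation}

(a) Let $S_k=u_1+\dots+u_k$. Doob's inequality, applied to each martingale
component of $\{u_t\}$, gives
$\|\max_{k\le L}|S_k|\|_2\le2\Lambda_2\sqrt L$. Summing over dyadic ranges,
we obtain for every $L>0$
\begin{equation}\label{e:hr}
\Bigl\|\max_{|k-n^\star|\ge L}\frac{|S_k-S_{n^\star}|}{|k-n^\star|}\Bigr\|_2
\le CL^{-1/2}.
\end{equation}
We have $U_k=-\Delta g_k+S_k-kS_n/n$ with
$g_k=\min(k,n^\star)-kn^\star/n\ge0$. Moreover, $g_{n^\star}\ge c_0n$ and
$g_{n^\star}-g_k\ge c_0|k-n^\star|$. Since $n\Delta^2\to\infty$, with
probability tending to one both $U_{\hat n}$ and $U_{n^\star}$ have the sign
of $-\Delta$. On that event,
\[
c_0|\Delta||\hat n-n^\star|\le|S_{\hat n}-S_{n^\star}|
+|\hat n-n^\star||S_n|/n.
\]
As $S_n/n=o_P(|\Delta|)$, inequality \eqref{e:hr} yields
$\Delta^2|\hat n-n^\star|=O_P(1)$. Hence $\hat n/n\to\vartheta$ in
probability and $\hat\Delta-\Delta=O_P(n^{-1/2})$. Up to a constant, the
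residuals are
\[
u_t+(\Delta-\hat\Delta)\one\{t>\hat n\}
+\Delta\bigl(\one\{t>n^\star\}-\one\{t>\hat n\}\bigr).
\]
Let $E_j'$ and $E_j''$ be the transforms of the last two terms, normalized
like $A_j$. By \eqref{e:step}, $\max_jj|E_j'|=O_P(1)$. Also,
\[
\sum_{j=1}^m|E_j''|^2\le\frac{m\Delta^2|\hat n-n^\star|^2}n
=O_P\Bigl(\frac m{n\Delta^2}\Bigr)=o_P(1).
\]
Lemma~\ref{l:lw} with $d=0$ applies.

(b) Now let $S_k=\sum_{t=1}^k(X_t-\mu)$. We claim that
$\|\max_{k\le L}|S_k|\|_2\le CL^H$. For $d=0$ this was shown in (a). For
$d>0$, the spectral density of $\{X_t\}$ is at most $C|\og|^{-2d}$, so
$\|S_L\|_2\le CL^H$. Binary expansion of $k$ then gives, as $H>1/2$,
\[
\Bigl\|\max_{k\le2^r}|S_k|\Bigr\|_2
\le\sum_{l=0}^r2^{(r-l)/2}\|S_{2^l}\|_2\le C2^{rH}.
\]
This proves the claim. It follows that, for $0<\delta\le1$,
\begin{equation}\label{e:edge}
\Bigl\|\max_{k:\,\min(k,n-k)\le\delta n}|U_k|\Bigr\|_2\le C(\delta n)^H.
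\end{equation}
Next, summation by parts gives
$2\pi j|U_{\hat n}|\ge\sqrt n\,|\Psi(\og_j)||A_j+B_j|$. For fixed $j$, the
factor $\sqrt n\,|\Psi(\og_j)|$ is of exact order $n^H$. Also
$\operatorname{Var}(\operatorname{Re}A_j)\to\tau/2$, so
$\operatorname{Re}A_j\convd\cN(0,\tau/2)$ by Theorem~\ref{t:inv} with $q=1$.
Together with $\E|B_j|^2\le C/j$, this shows that
\[
\limsup_{n\to\infty}P\bigl(|A_j+B_j|\le j^{-1/4}\bigr)\le Cj^{-1/4}.
\]
Since $j$ can be taken large, $n^{-H}|U_{\hat n}|$ is bounded away from zero
in probability. By \eqref{e:edge}, so is $\min(\hat n,n-\hat n)/n$. Thus
\[
|\hat\Delta|=\frac{n|U_{\hat n}|}{\hat n(n-\hat n)}=O_P(n^{H-1}).
\]
Let $E_j'$ be the transform of $-\hat\Delta\one\{t>\hat n\}$ divided by
$\Psi(\og_j)$. By \eqref{e:step}, $\max_jj^{1-d}|E_j'|=O_P(1)$.
Lemma~\ref{l:lw} applies with $E_j''=0$.
\end{proof}

\subsection{Proofs of the results of Section \ref{s:ex}}

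\begin{proof}[\sc Proof of Proposition~\ref{p:sv}]
(a) Backward iteration converges in every $L^p$ and produces the solution.
Let $\widetilde X_k$ solve the recursion with $\widetilde X_0=0$. Reversing
the signs of $\epsilon_1,\ldots,\epsilon_k$ reverses the sign of
$\widetilde X_k$, so $\E(\widetilde X_k\mid\cF_0)=0$. As
$|X_k-\widetilde X_k|\le\rho^k|X_0|$, we get
$\theta_{k,p}\le2\rho^k\|X_0\|_p$.

(b) The $r_t$ are martingale differences, so \eqref{e:lrv} holds for all the
stated bandwidths by Theorem~\ref{t:w}. With $\tau=\E e^{x_0}$, write
\[
r_t^2-\tau=\tau x_t+(e^{x_t}-\tau-\tau x_t)+e^{x_t}(\epsilon_t^2-1).
\]
The autocovariances $\gamma_x(h)$ of $\{x_t\}$ are of exact order
$h^{2d-1}$. The average of the first term is thus normal, with standard
deviation of exact order $n^{d-1/2}$. The second term has autocovariances
$\tau^2(e^{\gamma_x(h)}-1-\gamma_x(h))=O(\gamma_x(h)^2)$, and the third is a
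martingale difference. Their averages are $o_P(n^{d-1/2})$, and the claim
follows.

(c) Put $\mu=\E|r_0|$, and write $\mathcal E(y)=\exp(y-\E y^2/2)$ for a
centered normal variable $y$. For $k\ge1$,
\[
\cP_0|r_k|=\mu\,\mathcal E(y_k)\bigl(\mathcal E(\psi_kw_0/2)-1\bigr),
\qquad y_k=\frac12\sum_{l\ge1}\psi_{k+l}w_{-l}.
\]
We have $\psi_k=O(k^{d-1})$ and $\|y_k\|_2=O(k^{d-1/2})$. The first
differences of both sequences are smaller by a factor $O(1/k)$. On bounded
sets of jointly normal variables, $\mathcal E$ is Lipschitz from $L^2$ into
every $L^p$. Further, $\mathcal E(bw_0)-1-bw_0$ and its derivative in $b$
are $O(b^2)$ and $O(|b|)$ in $L^p$. Hence
$\zeta_k=\cP_0|r_k|-\mu\psi_kw_0/2$, $k\ge0$, satisfies
\[
\|\zeta_k\|_4=O(k^{2d-3/2}),\qquad
\|\zeta_k-\zeta_{k-1}\|_4=O(k^{2d-5/2}).
\]
Let $(1-z)^d=\sum_l\varphi_lz^l$, so that $\varphi_l=O(l^{-1-d})$ and
$\sum_{l\le k}\varphi_l=O(k^{-d})$. Define
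$u_t=\sum_l\varphi_l(|r_{t-l}|-\mu)$. Then
\[
\cP_0u_k=\tfrac12\mu w_0\one\{k=0\}+\sum_{l=0}^k\varphi_l\zeta_{k-l}.
\]
For $l\le k/2$, write $\zeta_{k-l}=\zeta_k+(\zeta_{k-l}-\zeta_k)$. These
terms contribute $O(k^{d-3/2})$ in $L^4$. The terms with $l>k/2$ contribute
at most $Ck^{-1-d}\sum_{l\le k}\|\zeta_l\|_4$. Therefore
\[
\|\cP_0u_k\|_4=O(k^{d-3/2}+k^{-1-d}\log k),
\]
which gives the summability conditions in Assumption~\ref{a:dep}. Moreover,
\[
\Bigl\|\sum_{k=0}^N\sum_{l=0}^k\varphi_l\zeta_{k-l}\Bigr\|_4
\le C\sum_{l=0}^N(N-l+1)^{-d}\|\zeta_l\|_4\to0,
\]
so $D_0=\mu w_0/2$ and the long-run variance of $\{u_t\}$ is positive.
Finally, the centered variables $|r_t|-\mu$ and $\sum_k\psi_ku_{t-k}$ have
the same projections, so they coincide.
\end{proof}

\begin{proof}[\sc Proof of Theorem~\ref{t:neg}]
Let $\kappa_j$, $j\le m$, be either equal to $1$ or given by \eqref{e:kappa}
with $d=0$ and fixed $x$. In the second case $m^{-1/2}\sum_j\kappa_j\to x$
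for any bandwidth, and \eqref{e:convex} holds with
$S_n(x)=2\pi m^{-1/2}\sum_j\kappa_jI_n(\og_j)$. The step functions
$v\mapsto\kappa_{\lceil mv\rceil}$ converge in $L^2(0,1)$ to $w(v)=1$ or
$w(v)=1+\log v$, respectively. Thus, uniformly in $y\in[1/8,1/4]$,
\begin{equation}\label{e:cos}
\frac1m\sum_{j=1}^m\kappa_j\cos(2\pi yj/m)\to\int_0^1w(v)\cos(2\pi yv)\,dv.
\end{equation}
The limit is positive in the first case. It is negative in the second,
because there $w$ increases and integrates to zero, while the cosine
decreases. By continuity, it is bounded away from zero in both cases. Below,
limits are taken as $\ell\to\infty$, with $n=n_\ell$ and $m=m_{n_\ell}$.

(a) Let $e_t$ and $\zeta_{\ell,t}$, $\ell\ge1$, be independent symmetric
signs. For odd integers $L_\ell$, put
$s_{\ell,t}=\operatorname{sign}(\zeta_{\ell,t-1}+\dots+\zeta_{\ell,t-L_\ell})$,
and let $s_{0,t}=1$. For integers $0=h_0<h_1<\cdots$, define
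\[
X_t=\sum_{\ell\ge0}2^{-\ell}s_{\ell,t-h_\ell}\,e_{t-h_\ell}.
\]
Then $\xi_{j,h_\ell}=2^{-\ell}s_{\ell,j}e_j$, and all other $\xi_{j,k}$
vanish. Hence $|X_t|\le2$ and $\Lambda_p=2$, and $\{X_t\}$ is uncorrelated
with variance $\tau=4/3$.

We choose the parameters inductively. Given the levels below $\ell$, take
$n_\ell>n_{\ell-1}$ and $h_\ell=\lfloor n_\ell/(4m)\rfloor$. Let $n_\ell$ be
so large that $\sqrt m\ge\ell2^\ell$ and $h_\ell>h_{\ell-1}+n_{\ell-1}$, and
that
\[
\Bigl\|\frac1{n_\ell}\sum_{j\in N}s_{i,j}s_{i',j}\Bigr\|_2\le4^{-\ell}
\]
for all $0\le i<i'<\ell$ and all intervals $N$ of at most $n_\ell$ integers.
This is possible because the summands are bounded, centered and finitely
dependent. Then take $L_\ell$ so large that $s_{\ell,j}$ is constant on
$|j|\le n_\ell$ with probability at least $1-1/\ell$.

Consider the pairs of levels in \eqref{e:Fexp}. Pairs of equal levels
contribute $\tau$. Pairs $i<i'$ with $i'>\ell$ have empty index sets. Pairs
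$i<i'\le\ell$ other than $(0,\ell)$ contribute $O_P(4^{-\ell})$ in total, by
the two choices above. Since $h_\ell/n_\ell\to0$, we obtain
\[
\sup_\og\bigl|2\pi F_n(\og)-\tau-2^{1-\ell}s_{\ell,0}\cos(h_\ell\og)\bigr|
=o_P(2^{-\ell}).
\]
By Theorem~\ref{t:w}, $\sum_j\kappa_j(I_n(\og_j)-F_n(\og_j))=O_P(\sqrt m)$.
Consequently,
\[
\frac1{\sqrt m}\sum_{j=1}^m\kappa_j\bigl(2\pi I_n(\og_j)-\tau\bigr)
=2^{1-\ell}\sqrt m\,\Bigl\{\frac{s_{\ell,0}}m
\sum_{j=1}^m\kappa_j\cos(h_\ell\og_j)+o_P(1)\Bigr\}.
\]
This escapes, by \eqref{e:cos} and the symmetry of $s_{\ell,0}$. The first
choice of weights gives the claim for $Q_n$. The second, together with
\eqref{e:convex}, gives the claim for $\widehat H$.

(b) Choose increasing $n_\ell$ such that $m\ge64^\ell$ and
$b_\ell=\lceil n_\ell/m\rceil\ge n_{\ell-1}$, where $n_0=1$. Put
$p_\ell=\ell4^{-\ell}$. Let the $e_t$ be standard normal and the
$\zeta_{\ell,t}$ Bernoulli with mean $p_\ell/(2b_\ell)$, all independent.
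Define
\[
X_t=\sigma_te_t,\qquad\sigma_t^2=1+\sum_{\ell\ge1}2^\ell s_{\ell,t},\qquad
s_{\ell,t}=\max_{1\le k\le2b_\ell}\zeta_{\ell,t-k}.
\]
For $2\le p<4$, we have
$\|\sigma_0^2\|_{p/2}\le1+\sum_\ell2^\ell p_\ell^{2/p}<\infty$. So $\{X_t\}$
is a martingale difference sequence with $\Lambda_p<\infty$.

With $M$ as in \eqref{e:M}, consider
\[
Z_n=\frac1{\sqrt m}\sum_{j=1}^m\kappa_j\Bigl(I_n(\og_j)-\frac{V_n}{2\pi}\Bigr)
=\frac1{\sqrt m}\sum_{s\ne t}M(s,t)\sigma_s\sigma_te_se_t.
\]
Given $\{\sigma_t\}$, this is a centered Gaussian quadratic form. The
probability that $s_{i,t}=1$ for some $i>\ell$ and $1\le t\le n$ is at most
$2\sum_{i>\ell}p_i\to0$. Off this event $\sigma_t^2\le2^{\ell+1}$, so all
eigenvalues of the form are $O(2^\ell m^{-1/2}\log m)=o(1)$.

By \eqref{e:cos}, $M(t,t+h)^2\ge c_0m^2/n^2$ for $n/(8m)\le h\le n/(4m)$.
Let $\chi_t=\max_{1\le k\le b_\ell}\zeta_{\ell,t-k}$. If $\chi_t=1$, then
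$\sigma_{t+h}^2\ge2^\ell$ for $0\le h\le b_\ell$. The conditional variance
of $Z_n$ is therefore at least
\[
c_0\,4^\ell\,\frac1n\sum_{t=1}^{n-b_\ell}\chi_t.
\]
Here $\E\chi_t\ge p_\ell/4$. The $\chi_t$ are $b_\ell$-dependent, so their
average has variance $O(1/m)=o(p_\ell^2)$. Since $4^\ell p_\ell=\ell$, the
conditional variance tends to infinity in probability. Lyapunov's theorem,
applied conditionally, shows that $Z_n$ escapes. The first choice of weights
gives the claim for $Q_n$. For the second, $S_n(x)=2\pi Z_n+O_P(1)$, and
\eqref{e:convex} gives the claim for $\widehat H$.
\end{proof}

\end{document}
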